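# The Spectrum of a Given Coupling Matrix Determines Its Relaxation Times and Its Transition Point

Claude

*Autonomous unpublished manuscript*

## Abstract

A given coupling matrix usually has a bulk of eigenvalues that is not negligible. We determine how single-site Gibbs sampling relaxes in the presence of such a bulk. The matrix $J$ is deterministic, and its powers are assumed to be delocalized. At every inverse temperature $\beta$ at which the sampler has a modified log-Sobolev constant of order one, and in particular for $\beta<1/\lambda_{\max}$, the projection on a delocalized eigenvector with eigenvalue $\lambda$ has limiting variance $1/(d-\beta\lambda)$ and autocorrelation time $\zeta/(d-\beta\lambda)$. The constants $d$ and $\zeta$ depend only on $\beta$ and the limiting spectrum. Both formulas follow from a resolvent law that holds at every frequency and covers restricted Boltzmann machines. For finitely many patterns and a bulk of small but fixed norm, the law holds throughout the disordered regime. This regime ends exactly at $\beta_c=G(\lambda_{\max})$, where $G$ is the Stieltjes transform of the bulk.

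## 1 Introduction

Mean-field theory usually computes the dynamics of a spin system by averaging over its couplings. A trained network comes with one matrix, and the observables of interest are the projections on the leading eigenvectors of that matrix. Averages over all sites do not detect these few directions.

Anonymous (2026) studies this problem for
$$\mu_\beta(x)\propto e^{\beta x^\top Jx/2},\qquad x\in\{\pm1\}^N .$$
For a restricted Boltzmann machine (RBM) with finitely many patterns and no bulk, that paper obtains a time scale $1/(1-\beta\mu_k)$ for each singular value $\mu_k$. With a bulk, its bounds on the transition point do not meet. For the relaxation times it then proposes the heuristic $1/(1-\chi\beta\mu_k)$, where $\chi$ is a mean slope of $\tanh$.

We solve both problems for delocalized couplings.

- **Relaxation.** In the fast regime, the inverse susceptibility at frequency $s$ acts on every delocalized vector as $D(s)-\beta J$. The matrix $D(s)$ is diagonal and is determined by the spectrum (Theorem 4.1). The bulk need not be small.
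- **One constant for all directions.** The autocorrelation time of a direction is proportional to its variance. For one layer, the constant is the single-spin autocorrelation time divided by the order parameter (Corollary 4.2). The heuristic above is strictly too small whenever the bulk is macroscopic (Proposition 4.3).
- **Transition.** For finitely many patterns and a small bulk of fixed norm, the transition is at $\beta_c=G(\lambda_{\max})$, and the relaxation law holds for every $\beta<\beta_c$ (Theorem 3.2).

## 2 Setting

We fix $\beta>0$ and consider a sequence of symmetric $N\times N$ matrices $J$, $N\to\infty$, with zero diagonal and bounded operator norm. The largest eigenvalue is $\lambda_1$.

*Gibbs sampling* resamples each spin at rate one from its conditional law. Its Dirichlet form is $\mathcal E(f,g)=\sum_i\mathbb E[\operatorname{Cov}(f,g\mid x_{\setminus i})]$. For the stationary chain, put
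$$C(t)=\mathbb E[x_tx_0^\top],\qquad C=C(0),\qquad \tau_\varphi=\int_0^\infty\frac{\operatorname{Cov}(\varphi(x_0),\varphi(x_t))}{\operatorname{Var}\varphi}\,dt .$$
The *order parameter* is $N\mathbb E[q_{ab}^2]=\|C\|_F^2/N$, where $q_{ab}$ is the overlap of two independent samples. The system is disordered if this quantity is bounded, and ordered if it is of order $N$.

The sites form either one layer or, for an RBM with $J=\left(\begin{smallmatrix}0&W\\W^\top&0\end{smallmatrix}\right)$, two layers whose proportions converge in $(0,1)$. Let $\mathcal S$ be the diagonal matrices that are constant on each layer. Convergence in $\mathcal S$ means convergence of these constants. Let $\Delta M\in\mathcal S$ hold the layer averages of the diagonal of $M$.

**Definition 2.1.** A vector $v$ is *delocalized* if $N\sum_iv_i^4=O(1)$. The coupling is *delocalized* if, for every fixed $k$, $\Delta(J^k)$ converges and
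$$\max_{i,j}\big|(J^k-\Delta(J^k))_{ij}\big|\le N^{-1/2+o(1)}.\tag{1}$$

The limits of $\Delta(J^k)$ on layer $a$ are the moments of a measure $\rho_a$, which is determined by the limiting spectrum and the layer proportions. To the right of the supports, define
$$G_a(\ell)=\int\frac{\rho_a(d\lambda)}{\ell-\lambda}.$$
Put $G=G_1$ for one layer and $G=\sqrt{G_1G_2}$ for two. The function $G$ is strictly decreasing. An RBM with equal layers can also be treated as one layer.

**Definition 2.2.** The chain is *fast* if $\varrho\operatorname{Ent}(f)\le\mathcal E(f,\log f)$ for all $f>0$, with $\varrho>0$ independent of $N$.

**Lemma 2.3.** *If $J$ is delocalized and $\limsup\beta\lambda_1<1$, the chain is fast.*

This combines two known results.

- Guo et al. (2026, Theorem 3): for a zero-diagonal coupling $A$ and any external field, the spectral gap is at least $1-\lambda_{\max}(\tanh A)$, with $\tanh$ applied entrywise.
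- Chen & Eldan (2025): suppose that the covariance matrices of the couplings $tA$, $0\le t\le1$, have norm at most $K$ in every external field. Then $\varrho$ is bounded below in terms of $K$ and $\|A\|_{\rm op}$.

By (1), $\|\tanh(t\beta J)-t\beta J\|_{\rm op}\to0$, and a gap $\lambda_*$ bounds the covariance by $1/\lambda_*$. Wang (2026) uses the same passage from a gap to $\varrho$.

## 3 The order parameter

All remaining proofs are in Appendix A.

**Proposition 3.1 (The fast regime).** *Let $J$ be delocalized and the chain fast. Then $G(\ell)=\beta$ has a solution. Let $D\in\mathcal S$ have entries $d_a=\ell G_a(\ell)$. For every delocalized $v$,*
$$C^{-1}v=(D-\beta J)v+o(1).$$
*For one layer, $d=\beta\ell$ and $N\mathbb E[q_{ab}^2]\to\int(d-\beta\lambda)^{-2}\rho_1(d\lambda)$.*

The matrix $D-\beta J$ is positive definite exactly when $\ell>\lambda_1$. The next theorem shows that, for a small bulk, the system orders at the point where this fails, and not earlier.

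**Theorem 3.2 (The transition point).** *There is a universal $c_0>0$ with the following property. Let $J$ be delocalized, and let $\lambda_1=\|J\|_{\rm op}$ converge to a positive limit, also written $\lambda_1$. Write $J=P+B$, where $P$ is the part of the spectral decomposition belonging to a fixed number of delocalized eigenvectors with entries at most $N^{-1/2+o(1)}$. For an RBM, take these in pairs $(u_k,\pm v_k)/\sqrt2$. Suppose that $\|B\|_{\rm op}\le c_0\lambda_1$, and put*
$$\beta_c=G(\lambda_1).$$

*(i) For $\beta<\beta_c$, the system is disordered and the spectral gap is bounded below. The conclusions of Proposition 3.1 and of Section 4 hold, with the same constants as for the bulk $B$.*

*(ii) For $\beta_c<\beta<2/\lambda_1$, the system is ordered.*

By Jensen's inequality, $\beta_c>1/\lambda_1$ unless the limiting spectrum is $\delta_0$.

## 4 Relaxation times

The response of the chain is $R(t)=-C'(t)$. Its susceptibility at frequency $s$ is
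$$\widehat R(s)=\int_0^\infty e^{-st}R(t)\,dt=C-s\int_0^\infty e^{-st}C(t)\,dt .$$

**Theorem 4.1 (Resolvent law).** *Let $J$ be delocalized and the chain fast. There is an $\mathcal S$-valued function $D(s)$, analytic on a half-plane $\operatorname{Re}s>-\lambda_*$ with $\lambda_*>0$, such that for every delocalized $v$,*
$$\widehat R(s)^{-1}v=\big(D(s)-\beta J\big)v+o(1),\tag{2}$$
*locally uniformly in $s$. The function $D(s)$ depends only on $\beta$, the limiting spectrum and the layer proportions.*

*Proof sketch.* We write $R(t)$ as the mean of a series of products of $J$ and random diagonal matrices. Subtracting the mean after each factor isolates a memory kernel. We then replace the diagonal matrices by polynomials in Gaussian noise. The kernel becomes a sum over graphs without bridges, and spin-flip symmetry forces such a sum to be diagonal.

The replacement is accurate only on average over the sites, which does not by itself control a single direction. The key estimate, Lemma A.2(c), bounds a fourth moment by a constant that does not depend on the polynomials. It allows us to pass to the limit along each delocalized direction. □

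**Corollary 4.2 (Directional relaxation times).** *Assume in addition that there is one layer, and put $\zeta=D'(0)$. Let $w$ be any delocalized unit eigenvector, with eigenvalue $\lambda$, and let $\xi=\langle w,x\rangle$. Then*
$$\operatorname{Var}\xi=\frac1{d-\beta\lambda}+o(1),\qquad \tau_\xi=\frac{\zeta}{d-\beta\lambda}+o(1),\qquad \zeta=\lim\frac{N^{-1}\sum_i\tau_{x_i}}{N\mathbb E[q_{ab}^2]}.\tag{3}$$

In Theorem 3.2, $d-\beta\lambda_1$ vanishes linearly at $\beta_c$, while $\zeta$ is the constant of the bulk. The limiting time of the top direction therefore diverges as $(\beta_c-\beta)^{-1}$.

**Proposition 4.3 (The mean slope).** *In Corollary 4.2, the limit $\chi=\lim N^{-1}\sum_i\mathbb E\operatorname{sech}^2(\beta(Jx)_i)$ exists, and*
$$\tau_\xi\ge\frac1{\chi d-\chi\beta\lambda}-o(1).$$
*If $\rho_1\ne\delta_0$, then $\chi d<1$.*

Remark 4.5 of Anonymous (2026) has $1$ in place of $\chi d$. The proof shows that $\chi$ is the error of the best predictor of a spin from the other spins, while $1/d$ is the error of a linear predictor. The heuristic identifies the two.

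### 4.1 Bipartite coupling

Let $d_1,d_2$ and $\zeta_1,\zeta_2$ be the entries of $D(0)$ and $D'(0)$.

**Corollary 4.4.** *In Theorem 4.1, let $u_k,v_k$ be delocalized singular vectors of $W$ with singular value $\mu_k$. Put $\theta=\beta\mu_k$ and $\xi_k=\langle(u_k,v_k),x\rangle/\sqrt2$. Up to $o(1)$,*
$$\operatorname{Var}\xi_k=\frac{d_1+d_2+2\theta}{2(d_1d_2-\theta^2)},\qquad \tau_{\xi_k}=\frac{\zeta_1(d_2+\theta)^2+\zeta_2(d_1+\theta)^2}{(d_1+d_2+2\theta)(d_1d_2-\theta^2)}.$$

## 5 Examples

**Equal singular values.** Let $W=H/\sqrt n$ for a Hadamard matrix $H$. Then $J^2=I$, so (1) holds, and $G(\ell)=\ell/(\ell^2-1)$. For every $\beta<1$,
$$d=\tfrac12\big(1+\sqrt{1+4\beta^2}\big),\qquad N\mathbb E[q_{ab}^2]\to1+\beta^2/d^2 .$$
Delocalized eigenvectors with eigenvalues $1$ and $-1$ have autocorrelation times in the limiting ratio $(d+\beta)/(d-\beta)$. Normalized symmetric conference matrices have the same spectrum, and hence the same $D(s)$, although they are not bipartite.

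**A pattern above a bulk.** Let $H$ have all row and column sums equal to $\sqrt n$, which is possible for $n=4^k$. Put
$$W=bH/\sqrt n+(1-b)\mathbf 1\mathbf 1^\top/n .$$
The singular values are $1,b,\dots,b$. For $0\le b\le c_0$, this explicit RBM has its transition at $\beta_c=1/(1-b^2)$.

## 6 Related work

**Dynamical mean-field theory.** For random couplings, the form (2) is a prediction going back to Sompolinsky & Zippelius (1982). Szamel (2026) and Kabashima (2026) give nonrigorous effective processes for single-site dynamics. Dandi et al. (2025) study sequential updates in the Sherrington–Kirkpatrick (SK) model over finite times. The closest rigorous work is Fan et al. (2026). They obtain empirical path laws for Langevin dynamics, and the Ising free energy for $\beta\|J\|_{\rm op}<1/2$, for orthogonally invariant and delocalized deterministic matrices. Theorem 4.1 concerns the discrete sampler and each individual direction, including outliers that an empirical law does not see.

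**Static correlations.** The formula $C\approx(D-\beta J)^{-1}$ belongs to the TAP theory of Parisi & Potters (1995) and Opper & Winther (2001). Brennecke et al. (2024) prove it for the SK model. Here it is the zero-frequency case of (2). Chen (2014) treats a ferromagnetic term added to an independent Gaussian bulk. In Theorem 3.2 both the patterns and the bulk are given.

**Methods.** Conditions like (1), polynomial approximation and graph counting come from the universality theory of message passing (Bayati et al., 2015; Dudeja et al., 2023; Wang et al., 2024; Gorini et al., 2026). Our centering is a form of the projection of Mori (1965), and similar centered products appear in Bourgain (2018). The Gaussian decompositions in Appendix A.9 follow Bauerschmidt & Bodineau (2019) and Koehler et al. (2022).

## 7 Conclusion

For a delocalized coupling, one function of frequency per layer accounts for the effect of the bulk on all delocalized directions. Its value and slope at zero give the variances and the autocorrelation times.

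The results are asymptotic, and we have no closed form for $\zeta$. For a large bulk we do not exclude a transition before $G(\lambda_1)$. We also do not claim that trained weight matrices satisfy (1).

## A Proofs

### A.1 Complete setting

We absorb $\beta$ into $J$. Constants $K$ do not depend on $N$. Products of vectors are coordinatewise, and a vector inside a matrix product stands for the corresponding diagonal matrix. The entrywise square of $J$ is $J\circ J$. We write $|y|$ for the Euclidean norm, and
$$\|y\|_p=\Big(N^{-1}\sum_i\mathbb E|y_i|^p\Big)^{1/p},\qquad Qy=y-\mathbb Ey .$$

Let $\mathfrak A$ consist of the finite sums $\sum_kS_kJ^k$ with convergent $S_k\in\mathcal S$. It is closed under products, transposes and $\Delta$. By (1), the entries of $M-\Delta M$ are at most $N^{-1/2+o(1)}$ for $M\in\mathfrak A$.

Put $h=Jx$, $T=\tanh h$ and $c=\operatorname{sech}^2h$. Let $x^j$ be $x$ with spin $j$ flipped, and let $\partial_jg=x_j(g(x)-g(x^j))/2$. Spin $i$ flips at rate $r_i=(1-x_iT_i)/2$. The generator is $\mathcal Lg=\sum_i(T_i-x_i)\partial_ig$.

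We use three standard properties of a fast chain. Its gap is at least $\varrho/2$. Relative entropy decays at rate $\varrho$. Finally, Herbst's argument gives, for the Hamming transport distance,
$$W_1(\nu,\mu)\le2\sqrt{N\,\mathrm{KL}(\nu\|\mu)/\varrho}.\tag{4}$$

### A.2 Organization of the proofs

Appendix A.3 expresses the response through random matrix products. Appendices A.4 and A.5 evaluate such products when their entries are Gaussian polynomials, and Appendix A.6 transfers the result to the chain. Theorem 4.1 is proved in Appendix A.7 and its consequences in Appendix A.8. Appendix A.9 proves Theorem 3.2.

### A.3 The derivative of the chain

Let $F_{ij}=\partial_jT_i$. Taylor expansion gives
$$F=cJ-\tanh''(h)\,(J\circ J)\,x+F',\qquad |F'_{ij}|\le K|J_{ij}|^3.\tag{5}$$
Bounding row and column sums shows that $\|J\circ J\|_{\rm op}\le K$ and $\|F'\|_{\rm op}\to0$. In particular, $\|F\|_{\rm op}\le K$.

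The rule $\partial_j(fg)=f(x^j)\partial_jg+g\,\partial_jf$ gives
$$\partial_j\mathcal Lg=(\mathcal L^j-1)\partial_jg+\sum_iF_{ij}\partial_ig,\qquad \mathcal L^j=\sum_i\big(T_i(x^j)-x_i\big)\partial_i.\tag{6}$$
The generator $\mathcal L^j$ has rates $r_i(1+\kappa_{ij})$, where
$$\kappa_{ij}=2J_{ij}x_j(x_i+T_i)+O(J_{ij}^2).\tag{7}$$

Let $L_j(s,t)$ be the likelihood ratio of this chain to the original chain on $[s,t]$. Since $\sum_i\kappa_{ij}^2\le K$,
$$\mathbb E[L_j(s,t)^p\mid\mathcal F_s]\le e^{K_p(t-s)},\qquad p\ge1,\tag{8}$$
where $\mathcal F_s$ is the past of the chain.

Put $U(s,t)=e^{-(t-s)}\operatorname{diag}(L_j(s,t))$. Define $\Phi$ by iterating
$$\Phi(s,t)=U(s,t)+\int_s^tU(u,t)F(x_u)\Phi(s,u)\,du .$$
By (8), the series converges, and $\|\Phi(s,t)y\|_2\le e^{K(t-s)}\|y\|_2$ for $\mathcal F_s$-measurable $y$.

Duhamel's formula applied to (6) gives $\nabla e^{t\mathcal L}g(x)=\mathbb E_x[\Phi(0,t)^\top\nabla g(x_t)]$. Consequently,
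$$\sup_x|\nabla e^{t\mathcal L}g|\le e^{Kt}\sup_x|\nabla g|.\tag{9}$$
Since $\mathcal E(f,g)=\sum_j\mathbb E[c_j\partial_jf\,\partial_jg]$, taking $g$ linear also gives
$$R(t)=\mathbb E[\Phi(0,t)c(x_0)].\tag{10}$$

### A.4 Graph sums

Consider a fixed connected multigraph, with loops allowed. Its oriented edges are labelled by elements of $\mathfrak A$, and its vertices by convergent elements of $\mathcal S$. Two or four *marks* are placed on the vertices. We require the degree of each vertex to have the parity of its number of marks. The *value* of an assignment of sites to the vertices is the product of the corresponding entries of all labels.

**Lemma A.1.**

*(a) With two marks, let $M_{ij}$ be the total value of the assignments that send the marks to $i,j$. Then $M$ is within $N^{-1/2+o(1)}$ in operator norm of an element of $\mathfrak A$. If the graph has no bridge, this element lies in $\mathcal S$.*

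*(b) With four marks and no bridge, multiply each value by the entries of a vector $v\in[-1,1]^N$ at the four marks, and sum over all assignments. Changing signs of entries of $v$ changes this sum by at most $N^{1/2+o(1)}$.*

*Proof.* In (a), parity forces every bridge to separate the marks. Cutting the bridges factorizes $M$, so we may assume that there are none.

We use induction on the number $e$ of edges. The case $e=0$ is immediate. An unmarked vertex of degree two can be removed by multiplying the adjacent labels. If there is no such vertex, split every edge label as $M=\Delta M+(M-\Delta M)$. A diagonal part contracts its edge, or deletes it if it is a loop. These operations preserve parity and create no bridge.

It remains to treat the term in which every edge is centered. Let $n$ be the number of vertices. Unmarked vertices have degree at least four. Vertices with an odd number of marks have degree at least three.

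(a) If the marks are on distinct vertices, then $e\ge2n-1$. Each entry is at most $N^{n-2-e/2+o(1)}\le N^{-3/2+o(1)}$. If the marks are on the same vertex, then again $e\ge2n-1$. The matrix is then diagonal, with entries at most $N^{-1/2+o(1)}$.

(b) If every vertex has an even number of marks, signs do not matter. Otherwise $e\ge2n-2$, and there are two cases.

Suppose that two vertices are joined by exactly one edge. Sum over these two vertices using the operator norm of its label. The total is at most $N^{n-1-(e-1)/2+o(1)}\le N^{1/2+o(1)}$.

Suppose instead that adjacent vertices are always joined at least twice. A vertex of odd degree is then joined at least three times to some neighbour. Counting along a spanning tree gives $e\ge2n-1$. The total is at most $N^{n-e/2+o(1)}\le N^{1/2+o(1)}$. □

### A.5 Polynomial networks

A *polynomial network* is a finite list $X_1,X_2,\dots$ of random vectors. Each $X_l$ is either a new independent standard Gaussian vector, called noise, or
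$$X_l=Jp_l(X_1,\dots,X_{l-1}),$$
where $p_l$ is an odd polynomial applied coordinatewise. Coefficients may depend on the layer, and on $N$ provided they converge. A *polynomial vector* is a vector $p(X)$. It is called even or odd according to $p$.

Given random vectors $\Gamma_0,\dots,\Gamma_{k-1}$ and a deterministic $v\in[-1,1]^N$, define
$$z_0=v,\qquad z_{l+1}=JQ(\Gamma_lz_l).\tag{11}$$

**Lemma A.2.** *Let $\Gamma_0,\dots,\Gamma_k$ be even polynomial vectors.*

*(a) $\mathbb E[\Gamma_kJ\cdots J\Gamma_0]$ is within $N^{-1/2+o(1)}$ in operator norm of an element of $\mathfrak A$.*

*(b) The map $v\mapsto\mathbb E[\Gamma_kz_k]$ is within $o(1)$ in operator norm of a fixed element of $\mathcal S$.*

*(c) $\|z_k\|_4\le2\prod_{l<k}\big(2\|J\|_{\rm op}\|\Gamma_l\|_{4k}\big)+o(1)$.*

*(d) For every odd polynomial vector $O$, $\|(J\circ J)Oz_k\|_2\to0$.*

*Proof.* Expand each coordinate of a polynomial vector as a sum over rooted trees. Edges carry $J$, and vertices carry noise factors. For an even vector, the degree plus the number of noise factors is even at every vertex.

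(a) Attach these trees along a path with $k$ edges, and mark its ends. Wick's formula pairs the noise factors and identifies the vertices of each pair. The resulting graphs satisfy the parity condition, so Lemma A.1(a) applies.

(b) Removing a path edge splits the original tree in two. Replacing the $Q$ at this edge by $\mathbb E$ retains exactly the pairings that do not connect the two parts. By inclusion–exclusion, the operators $Q$ retain exactly the pairings for which no path edge is a bridge. Parity excludes all other bridges. Apply Lemma A.1(a).

(c) The expansion of $\sum_i\mathbb E z_{k,i}^4$ has four paths with a common root and marks at their far ends. As in (b), only graphs without bridges remain. By Lemma A.1(b), we may give the entries of $v$ independent random signs, at a cost of $o(N)$.

Write $z_l=M_lv$, where the random matrix $M_l$ does not depend on $v$. Averaging over the signs gives
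$$\|z_k\|_4^4\le\frac3N\,\mathbb E\sum_i(M_kM_k^\top)_{ii}^2+o(1)\le\frac3N\,\mathbb E\operatorname{tr}|M_k|^4+o(1).$$
Apply Hölder's inequality to $M_{l+1}=JQ(\Gamma_lM_l)$ in the norms $(N^{-1}\mathbb E\operatorname{tr}|M|^p)^{1/p}$. Since $Q$ has norm at most two in each of them, (c) follows.

(d) Call a random vector $z$ *$\delta$-flat* if $\max_i|z_i|$ and $\|\nabla z\|_{\rm op}$ have $L^p$ norm at most $\delta N^{o(1)}$ for every fixed $p$. Here $\nabla$ differentiates in the noise.

By (b) with $k=0$, all moments of a polynomial vector converge uniformly on each layer. Together with the chain rule, this shows that polynomial vectors are $1$-flat. The product rule and the Gaussian $L^p$ Poincaré inequality then give
$$z\text{ is }\delta\text{-flat}\quad\Longrightarrow\quad p(X)z\text{ and }JQz\text{ are }\delta\text{-flat}.\tag{12}$$

Thus $Oz_k$ is $1$-flat. It is an odd function of the noise, so its mean is zero. The Gaussian Poincaré inequality gives
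$$\mathbb E|(J\circ J)Oz_k|^2\le N^{o(1)}\sum_{i,j}J_{ij}^4\le N^{o(1)}.\qquad\square$$

**Lemma A.3.** *Let $X$ be a polynomial network, and let $\phi$ be a continuous even or odd function of polynomial growth. For every $q<\infty$ and $\varepsilon>0$, there is a polynomial $p$ of the same parity with $\limsup\|\phi(X)-p(X)\|_q\le\varepsilon$.*

*Proof.* We change to asymptotically Gaussian coordinates. For a noise vector, put $Z_r=X_r$. Otherwise put
$$Z_r=X_r+\sum_{l<r}S_l\,p_l(X),$$
where the sum is over non-noise indices and the $S_l\in\mathcal S$ are chosen below.

Fix a site $i$. By the chain rule, the derivatives of $Z_{r,i}$ with respect to the intermediate vectors $p_l(X)$ are
$$b_r=Je_i,\qquad b_l=S_le_i+J\sum_{l<k\le r}(\partial_lp_k)(X)\,b_k .$$
Each $\partial_lp_k$ is even. Choose $S_l$ in decreasing order of $l$. By Lemma A.2(a), the mean of the last term is $Me_i$, up to Euclidean error $N^{-1/2+o(1)}$, for some $M\in\mathfrak A$ independent of $i$. Take $S_l=-\Delta M$.

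The entries of $\mathbb Eb_l$ are then at most $N^{-1/2+o(1)}$. By (12) and induction, every $b_l$ is $N^{-1/2}$-flat. So is the gradient of $Z_{r,i}$ in a noise vector $X_l$, which equals $\sum_k(\partial_lp_k)b_k$.

We now use the second-order Poincaré inequality of Chatterjee (2009). A centered function $f$ of a standard Gaussian vector, with variance $\sigma^2$, satisfies
$$d_{\rm TV}(f,\mathcal N(0,\sigma^2))\le\frac{2\sqrt5}{\sigma^2}\big(\mathbb E|\nabla f|^4\;\mathbb E\|\nabla^2f\|_{\rm op}^4\big)^{1/4}.$$
Apply this to linear combinations of the $Z_{r,i}$, which are centered because they are odd. On each layer, $(Z_{r,i})_r$ converges to a centered, possibly degenerate, Gaussian vector. All moments converge, uniformly in $i$.

The map $X\mapsto Z$ is triangular, so its inverse is an odd polynomial map with convergent coefficients. Polynomials are dense in $L^q$ of a Gaussian measure. Approximate $\phi$ in the limiting coordinates $Z$, and symmetrize to retain its parity. □

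### A.6 Approximation of the chain

A *Lipschitz network* is a finite list built from independent standard Gaussian vectors by two operations: multiplication by $J$, and application of a fixed odd Lipschitz function to the coordinates of earlier vectors.

A list of random vectors is *approximable* if, for every $\varepsilon>0$, it can be coupled with vectors of a Lipschitz network so that the differences have $\limsup\|\cdot\|_2\le\varepsilon$. Approximability is preserved by the two operations, by adding independent Gaussian vectors, and by limits in this distance.

**Lemma A.4.** *If $x_0$ is approximable, then so is $(x_{t_1},\dots,x_{t_k})$ for any fixed times. If the chain is fast, then $x_0\sim\mu$ is approximable.*

*Proof.* Take a grid of mesh at most $\delta$ containing the given times. Define a second chain by freezing $h$ at the start of each grid interval.

One step of the frozen chain has the form
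$$x_i\mapsto\mathbf 1_{\{|g_i|>a\}}x_i+\mathbf 1_{\{|g_i|\le a\}}\operatorname{sign}\big(\tanh h_i-\Upsilon(g_i')\big).$$
Here $g,g'$ are new Gaussian vectors, and the odd function $\Upsilon$ sends a Gaussian to the uniform law on $[-1,1]$. This map is odd. It is a limit of odd Lipschitz maps in $L^2$ of the new noise, uniformly in $(x_i,h_i)$. Hence the frozen chain is approximable on the grid.

Let $f$ be a $1$-Lipschitz function of the $k$ configurations in Hamming distance. Let $u_t$ be its conditional expectation under the original chain, given the current configuration and the arguments already observed. Applying (9) on each interval gives $|\nabla u_t|\le K\sqrt N$, with $K$ independent of $\delta$.

By Dynkin's formula along the frozen chain, the two expectations of $f$ differ by at most
$$\int\mathbb E\big[|T(x_t)-T(x_{\lfloor t\rfloor})|\,|\nabla u_t|\big]\,dt\le K\sqrt\delta\,N,$$
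where $\lfloor t\rfloor$ is the preceding grid point. Kantorovich duality proves the first claim.

The uniform initial law is approximable, and its relative entropy is at most $KN$. For a fast chain, (4) puts its law at time $t$ within $KNe^{-\varrho t/2}$ of $\mu$ in $W_1$. This proves the second claim. □

Until the end of Appendix A.8 we use only the following hypothesis, which holds for a fast chain.

**(H)** *The gap is at least a constant $\lambda_*>0$, and $x_0\sim\mu$ is approximable.*

Consider lists $y$ obtained from finitely many stationary $x_t$ by the two network operations. An *even weight* is a random vector $\Gamma$ with uniformly bounded entries and the following property. For every $\varepsilon>0$, there are such a list and a bounded continuous even $\phi$ with $\limsup\|\Gamma-\phi(y)\|_1\le\varepsilon$. Odd weights are defined in the same way.

**Proposition A.5.** *Let $\Gamma_0,\dots,\Gamma_k$ be even weights, let $O$ be an odd weight, and define $z_k$ by (11). There is a fixed $S\in\mathcal S$ such that, for every sequence $v\in[-1,1]^N$,*
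$$\|\mathbb E[\Gamma_kz_k]-Sv\|_2\to0,\qquad\|(J\circ J)Oz_k\|_2\to0 .$$

*Proof.* By Lemma A.3 and induction along the list, the vectors of a Lipschitz network can be approximated in $\|\cdot\|_2$ by odd polynomial vectors. Combine this with Lemma A.4, and apply Lemma A.3 once more to the bounded functions $\phi$. We obtain a coupling with polynomial vectors $\Gamma_l',O'$ of the correct parities. For large $N$, these lie within $\varepsilon$ of the weights in $\|\cdot\|_{4k+4}$.

Let $z_l'$ be the corresponding products. The weights are bounded, so Lemma A.2(c) gives $\limsup\|z_l'\|_4\le K$, **with $K$ independent of $\varepsilon$**. Now
$$z_{l+1}-z_{l+1}'=JQ\big[\Gamma_l(z_l-z_l')+(\Gamma_l-\Gamma_l')z_l'\big].$$
Hölder's inequality and induction give $\limsup\|z_l-z_l'\|_2\le K\varepsilon$. The same bound follows for $\Gamma_kz_k-\Gamma_k'z_k'$ and $Oz_k-O'z_k'$.

Apply Lemma A.2(b,d) and let $\varepsilon\to0$. The elements of $\mathcal S$ obtained in this way form a Cauchy family, as one sees by taking $v=\mathbf 1$. □

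**Lemma A.6.** *For fixed $s<t$ and $M$, the diagonal of $U(s,t)c(x_s)$, truncated at $M$, is an even weight.*

*Proof.* Put $d\mathcal M_i=dx_i-(T_i-x_i)\,du$, and define the martingales
$$Y_j=-\int_s^{\cdot}x_j\sum_iJ_{ij}(1+x_iT_i)\,d\mathcal M_i,$$
with integrands evaluated just before jumps. By (7) and $\max_j\sum_i|J_{ij}|^3\to0$,
$$\log L_j=Y_j-\tfrac12[Y_j]+o(1)$$
in $L^1$, uniformly in $j$. Here $[Y_j]$ is the quadratic variation.

Divide $[s,t]$ into intervals of length $\delta$, and let $Y^l$ be the increment of $Y$ over interval $l$. The predictable bracket of $Y_j$ has bounded density, so $\|[Y]-\sum_l(Y^l)^2\|_2\le K\sqrt\delta$.

Replace $Y^l$ by
$$\widetilde Y^l=-x\,J\big[(1+xT)\big(x'-x-\delta(T-x)\big)\big].$$
Here $x,T$ are evaluated at the left endpoint and $x'$ at the right endpoint. Within one interval, $x$ and $T$ change by at most $K\sqrt\delta$ in $\|\cdot\|_2$. Thus $Y^l-\widetilde Y^l$ is a martingale difference of norm at most $K\delta$, plus a term of norm at most $K\delta^{3/2}$. It follows that
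$$\limsup\Big\|\log L-\sum_l\big(\widetilde Y^l-\tfrac12(\widetilde Y^l)^2\big)\Big\|_1\le K\sqrt\delta .$$

Each $\widetilde Y^l$ is an even function of a permitted list, and so is $c(x_s)$. The truncated exponential is Lipschitz, which completes the proof. □

### A.7 Resolvent law: proof of Theorem 4.1

*Step 1: the centered response.* For $v\in[-1,1]^N$, let
$$u_t=U(0,t)c(x_0)v+\int_0^tU(s,t)c(x_s)JQu_s\,ds .$$
The $k$-th term of the iteration is an integral over $0<t_1<\dots<t_k<t$ of $\Gamma_kz_k$. Its factors are $\Gamma_l=U(t_l,t_{l+1})c(x_{t_l})$, with $t_0=0$ and $t_{k+1}=t$.

Each $z_l$ is $\mathcal F_{t_l}$-measurable. By (8), the $k$-th term has norm at most $e^{Kt}(Kt)^k/k!$. By (8) with $p=4$, truncating its factors at $M$ changes it by $O(1/M)$, uniformly in $N$.

Proposition A.5, Lemma A.6 and dominated convergence now give
$$\mathbb Eu_t=\Xi(t)v+o(1),\qquad (J\circ J)x_tu_t=o(1)\tag{13}$$
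in $\|\cdot\|_2$. Here $\Xi(t)\in\mathcal S$ is independent of $N$ and $v$, and has norm at most $e^{Kt}$. By (5), $(F-cJ)(x_t)u_t=o(1)$ as well.

*Step 2: large frequencies.* Variation of constants gives
$$\Phi(0,t)c(x_0)v-u_t=\int_0^t\Phi(s,t)\big[c(x_s)J\mathbb Eu_s+(F-cJ)(x_s)u_s\big]\,ds .$$
Take expectations and use (10), (13) and stationarity:
$$R(t)v=\Xi(t)v+\int_0^tR(t-s)J\Xi(s)v\,ds+o(1).$$
All terms grow at most exponentially in $t$. Hence, for large real $s$,
$$\widehat R(s)v=\widehat\Xi(s)v+\widehat R(s)J\widehat\Xi(s)v+o(1).\tag{14}$$

*Step 3: invertibility.* The gap gives $\|C\|_{\rm op}\le K$. Therefore $\mathbb Eh_i^2\le K$ and $\mathbb Ec_i\ge1/K$. Moreover,
$$\mathbb E[(x-T)x^\top]=\operatorname{diag}(\mathbb Ec_i),$$
and the gap and (5) give $\operatorname{Var}\langle a,x-T\rangle\le K|a|^2$. Cauchy–Schwarz yields $C\succeq I/K$.

Reversibility gives $C(t)=\sum_\nu e^{-\nu t}C_\nu$, with $C_\nu\succeq0$ and $\nu\ge\lambda_*$. Thus
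$$\widehat R(s)=\sum_\nu\frac{\nu}{\nu+s}C_\nu .$$
On compact subsets of $\operatorname{Re}s>-\lambda_*$, the coefficients are bounded and their real parts are bounded below by a positive constant. Therefore $\Sigma(s)=\widehat R(s)^{-1}+J$ is analytic there and locally bounded, uniformly in $N$.

*Step 4: continuation.* Equation (14) says that $\Sigma(s)\widehat\Xi(s)v=v+o(1)$. Taking layer indicators for $v$ shows that $\widehat\Xi(s)$ is invertible. So $\Sigma(s)v=D(s)v+o(1)$ for large $s$, with $D=\widehat\Xi^{-1}$.

Apply Vitali's theorem to the normalized quadratic forms of $\Sigma(s)$ on layer indicators. This extends $D$ to the half-plane. A second application, with arbitrary unit test vectors, extends the convergence.

If $v$ is delocalized, truncating $\sqrt Nv$ at $M$ changes it by $O(1/M)$ in $\|\cdot\|_2$. This proves (2).

Finally, take two fast sequences with the same limiting spectrum and proportions, and interlace them. The combined sequence satisfies the hypotheses, so the two functions $D$ agree. □

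### A.8 Proofs of Propositions 3.1 and 4.3 and of the corollaries

Equation (2) holds for every sequence of normalized sign vectors. Averaging over signs, and using Cauchy's formula for the derivative, gives
$$\|\Sigma(0)-D(0)\|_F+\|\Sigma'(0)-D'(0)\|_F=o(\sqrt N).\tag{15}$$

*Proof of Proposition 3.1.* Put $D=D(0)$. It is positive because $\Delta(C^{-1})\to D$. Let $\ell$ be the geometric mean of its layer values. Then
$$D-J=D^{1/2}(I-J/\ell)D^{1/2}.$$

By (15), $I-J/\ell$ is within $o(\sqrt N)$ in Frobenius norm of $D^{-1/2}C^{-1}D^{-1/2}\succeq I/K$. Hence $\ell$ lies strictly to the right of the limiting spectrum.

Apply the function $t\mapsto1/\max(t,1/K)$ to both matrices. A Lipschitz function of symmetric matrices is Lipschitz in Frobenius norm. Averaging the diagonals, and using $C_{ii}=1$, gives $d_a=\ell G_a(\ell)$. Thus $G(\ell)=1$, which is the stated equation with $\beta$ absorbed. Comparing Frobenius norms gives the order parameter. □

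*Proof of Corollaries 4.2 and 4.4.* The span of $w$, or of $(u_k,0)$ and $(0,v_k)$, is invariant under $J$ and $\mathcal S$. Its unit vectors are delocalized. By (2) and $C^{-1}\succeq I/K$, the matrix $D-J$ is uniformly positive on this span, and $C$ acts there as its inverse, up to $o(1)$.

Also,
$$\int_0^\infty C(t)\,dt=-\widehat R'(0)=C\Sigma'(0)C .$$
Evaluating these $1\times1$ or $2\times2$ matrices gives the variances and times. Taking the trace and using (15) gives the formula for $\zeta$. □

*Proof of Proposition 4.3.* Proposition A.5 with $k=0$ shows that $\chi$ exists and that $\mathcal E(\xi,\xi)\to\chi$. The lower bound is then $\tau_\xi\ge\operatorname{Var}\xi/\mathcal E(\xi,\xi)$ (Anonymous, 2026, Lemma 4.2).

By (15), $\|x-h/d\|_2^2\to1/d$. Since $T_i=\mathbb E[x_i\mid x_{\setminus i}]$,
$$1/d-\chi=\lim\|\tanh h-h/d\|_2^2 .$$

Suppose that this limit vanishes. At all but $o(N)$ sites, $h_i$ then concentrates near the at most three solutions of $\tanh t=t/d$. Choose a smooth bounded Lipschitz function $f$ that takes distinct constant values near these points. Since $\max|J_{ij}|\to0$ and $\sum_jJ_{ij}^2\le K$, the Dirichlet form of $f(h_i)$ tends to zero.

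The gap forces $h_i$ to concentrate at one point, which is zero by symmetry. Hence $\chi=d=1$. But $\rho_1$ has mean zero, so Jensen's inequality gives $d=\ell G(\ell)>1$ unless $\rho_1=\delta_0$. □

### A.9 Transition point: proof of Theorem 3.2

The next lemma excludes a discontinuous transition before $\beta_c$. It requires no delocalization.

Write $\mu_{B,b}$ for the measure with coupling $B$ and external field $b$. Let $m_B(b)$ be its mean, and let $C_B$ be its covariance at $b=0$. In this subsection, $|f|_p=(\sum_i\mathbb E|f_i|^p)^{1/p}$.

Assume $\|B\|_{\rm op}\le c_1$, and put $A=B+2c_1I$. We parametrize the field by $v=b+Am_B(b)$. The map $b\mapsto v$ is a bijection, since $A^{-1}v$ is the gradient of a strongly convex function of $b$. Write $m(v)=m_B(b)$. Its derivative is symmetric, and
$$\Lambda:=m'(0)=(C_B^{-1}+A)^{-1}.$$

**Lemma A.7.** *Put $H(v)=\langle v,v-\tanh v\rangle$ and $\hat e(v)=m(v)-\Lambda v-(\tanh v-v)$. For small $c_1$ and every $v$,*
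$$\|\Lambda-I\|_{\rm op}\le\varepsilon,\qquad|\hat e(v)|\le\varepsilon\sqrt{H(v)},\qquad|\langle v,\hat e(v)\rangle|\le\varepsilon H(v).$$
*Here and in the proof, $\varepsilon$ denotes a universal multiple of $\sqrt{c_1}$.*

*Proof. Step 1: a representation.* Let $\eta$ be the stationary solution of $d\eta=-\eta\,dt+\sqrt{2A}\,d\mathsf W$, driven by a two-sided Brownian motion. For stationary processes put
$$(\mathcal Kf)_t=\int_{-\infty}^te^{s-t}Af_s\,ds .$$
The equation
$$y=v+\eta+\mathcal KQ\tanh y$$
has a unique stationary solution by contraction. The contraction also holds in the supremum norm of $|y-\eta|$, so the solution is smooth in $v$.

With $b=v-A\,\mathbb E\tanh y$, this process is the Langevin diffusion whose invariant density is proportional to
$$e^{-(y-b)^\top A^{-1}(y-b)/2}\prod_i\cosh y_i .$$
This is the law of $b+Ax+\sqrt A\,g$, for $x\sim\mu_{B,b}$ and an independent Gaussian $g$. Under that representation $\mathbb E[x\mid y]=\tanh y$. Thus $m(v)=\mathbb E\tanh y$.

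*Step 2: a fourth-moment bound.* Put $T_k=\tanh^{(k)}(y)$. The derivative of $y$ in a direction $u$ is $\dot y=u+w$, where $w=\mathcal KQ(T_1\dot y)$. Contraction gives $|w|_2\le\varepsilon|u|$.

Let $\nabla$ be the derivative with respect to the Brownian motion. Then $\|\nabla y\|_{\rm op}\le\varepsilon$, so $\mathbb E|y_i-v_i|\le\varepsilon$. Moreover,
$$\nabla w=\mathcal K\big(T_1\nabla w+T_2\dot y\,\nabla y\big).$$
Let $\alpha$ be the $L^4$ norm of the Schatten $4$-norm of $\nabla w$. It is finite, as one sees from the Picard iterates. The last equation gives $\alpha\le\varepsilon\alpha+\varepsilon|\dot y|_4$.

Since $\mathbb Ew=0$, the Gaussian Poincaré inequality gives $|w|_4^4\le K\sum_i\mathbb E|\nabla w_i|^4\le K\alpha^4$. Hence $|w|_4\le\varepsilon|u|_4$.

The same proof applies to $z=u+\mathcal K^*Q(T_1z)$, where the adjoint $\mathcal K^*$ integrates over the future. It gives $|z-u|_4\le\varepsilon|u|_4$.

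*Step 3: derivatives of the mean.* The second derivative satisfies $\ddot y=\mathcal KQ(T_1\ddot y+T_2\dot y^2)$, so $|\ddot y|_2\le\varepsilon|u|_4^2$. Differentiating once more and using the equation for $z$ gives
$$\langle u,m'''(v)[u,u,u]\rangle=\mathbb E\langle z,\,3T_2\dot y\ddot y+T_3\dot y^3\rangle .$$
For $e=m-\tanh$, Step 2 and Hölder's inequality now give, uniformly in $v$,
$$\|e'\|_{\rm op}\le\varepsilon,\qquad|e''[u,u]|\le\varepsilon|u|_4^2,\qquad|\langle u,e'''[u,u,u]\rangle|\le\varepsilon|u|_4^4 .$$
The function $e$ is odd, and $\hat e(v)=e(v)-e'(0)v$. Taylor's formula yields
$$|\hat e(u)|+|\hat e'(u)u|\le\varepsilon|u|_4^2,\qquad|\langle u,\hat e(u)\rangle|\le\varepsilon|u|_4^4.\tag{16}$$

*Step 4: large coordinates.* Split $v=u+r$, where $u$ retains the coordinates of modulus at most one. Then $H(v)$ is comparable to $|u|_4^4+|r|^2$. By (16) and the bound on $e'$,
$$|\hat e(v)|\le\varepsilon(|u|_4^2+|r|).$$
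This also bounds $\langle r,\hat e(v)\rangle$. By symmetry of $\hat e'$, it remains to bound
$$\langle u,\hat e(v)-\hat e(u)\rangle=\int_0^1\langle r,\hat e'(u+sr)u\rangle\,ds .$$

Compare the processes at $u+sr$ and at $u$, writing tildes for the former. Contraction gives $|\tilde y-y|_2\le K|r|$. Since $T_1$ is bounded, $|\tilde T_1-T_1|_4\le K|r|^{1/2}$. The equation for $w$ then gives $|\tilde w-w|_2\le\varepsilon|r|^{1/2}|u|_4$.

The supports of $u$ and $r$ are disjoint, so diagonal terms vanish, and
$$\big|\langle r,(\hat e'(u+sr)-\hat e'(u))u\rangle\big|=\big|\mathbb E\langle r,\tilde T_1\tilde w-T_1w\rangle\big|\le\varepsilon|r|^{3/2}|u|_4 .$$
Young's inequality and (16) complete the proof. □

*Proof of Theorem 3.2.* Choose $c_1$ small and $c_0=c_1/2$. Then $\beta_c<2/\lambda_1$. With $\beta$ absorbed, both cases have $\|B\|_{\rm op}\le c_1$ and $\|P\|_{\rm op}\le2$ for large $N$.

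Since $B^k=J^k-P^k$, the bulk is delocalized and has the same limiting spectrum as $J$. Its diagonal has norm at most $N^{-1+o(1)}$ and may be deleted. Lemma 2.3 and Proposition 3.1 therefore apply to $B$.

Let $E$ be the span of the selected eigenvectors. It is invariant under $D$, and its unit vectors are delocalized. Since $B$ vanishes on $E$,
$$C_B^{-1}u=Du+o(1)\qquad(u\in E,\ |u|=1).\tag{17}$$
We have $D-P=D^{1/2}(I-P/\ell)D^{1/2}$. For $\beta<\beta_c$, (17) thus gives $C_B^{-1}-P\succeq I/K$. For $\beta>\beta_c$, there is a unit $u\in E$ with $u^\top(D-P)u\le-1/K$.

*(i), Step 1: a bound at every field.* Write $P=VV^\top-P_-$ in positive and negative parts, where $V$ has a bounded number of columns. Put $C_-=(C_B^{-1}+P_-)^{-1}$. Then $V^\top C_-V\preceq(1-1/K)I$.

For any $b$, Brouwer's theorem gives a solution of $m=m_B(b-P_-m)$. Put $v=b+(A-P_-)m$ and $\Theta=m-\Lambda v$. Then $m=C_-(b+\Lambda^{-1}\Theta)$, and
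$$\langle b,m\rangle-b^\top C_-b=\langle v,\Theta\rangle+\Theta^\top\big(\Lambda^{-1}-\Lambda^{-1}C_-\Lambda^{-1}\big)\Theta .$$
For small $c_1$ the last matrix is at most $\frac34I$, because $\|P_-\|_{\rm op}\le2$. Since $|\tanh v-v|^2\le H(v)$, Lemma A.7 shows that the right side is nonpositive.

The density of $\mu_{B-P_-,b}$ with respect to $\mu_{B,b-P_-m}$ is proportional to $e^{-(x-m)^\top P_-(x-m)/2}$. The second measure has bounded covariance, and $P_-$ has bounded rank. By Jensen's inequality the density is at most $K$, so the two means differ by at most $K$. Thus
$$\langle b,m_{B-P_-}(b)\rangle\le b^\top C_-b+K|b|.\tag{18}$$

*(i), Step 2: the gap.* The Gaussian identity writes $\mu$ as a mixture of the measures $\mu_{B-P_-,Vz}$. The mixing density $e^{-\Psi(z)}$ has
$$\nabla\Psi(z)=z-V^\top m_{B-P_-}(Vz).$$
The gaps of all components are bounded below, by the theorem of Guo et al. quoted in Section 2. Hence $\nabla^2\Psi$ is bounded. Also $\nabla\Psi(0)=0$, and (18) gives
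$$\langle z,\nabla\Psi(z)\rangle\ge|z|^2/K-K|z|.$$

A potential with $\langle z,\nabla\Psi\rangle\ge|z|$ outside a ball satisfies a Poincaré inequality. Its constant is controlled by the dimension, the radius and the local oscillation of $\Psi$ (Bakry et al., 2008). All three are bounded here.

For any observable $f$,
$$|\nabla_z\mathbb E[f\mid z]|^2=|V^\top\operatorname{Cov}(x,f\mid z)|^2\le K\operatorname{Var}(f\mid z).$$
The law of total variance therefore gives
$$\operatorname{Var}f\le K\,\mathbb E\operatorname{Var}(f\mid z)\le K\sum_i\mathbb E\operatorname{Var}(f\mid x_{\setminus i},z)\le K\mathcal E(f,f).$$
This proves the gap, and hence disorder.

*(i), Step 3: approximability.* By Jensen's inequality,
$$\mathrm{KL}(\mu\|\mu_{B,0})\le\tfrac12\operatorname{tr}P(C-C_B)=O(1).$$
By (4) and Lemma A.4, $\mu$ is approximable by networks built with $B$.

Each vector $y$ of such a network is an odd Lipschitz function of Gaussian noise. Its mean is zero and its covariance is bounded, so $\mathbb E|Py|^2=O(1)$. Replacing $B$ by $J$ thus changes the network by $o(1)$ in $\|\cdot\|_2$.

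Hypothesis (H) follows for $J$, and also for the sequence interlacing $J$ and $B$. Appendices A.7 and A.8 complete the proof of (i).

*(ii)* Take the vector $u$ found after (17), and a small fixed $t>0$. Apply Lemma A.7 to $v=t\sqrt N(D+2c_1I)u$. Delocalization gives $\sqrt{H(v)}\le Kt^2\sqrt N$. By (17) and the Lipschitz continuity of $m_B$,
$$m_B(t\sqrt NDu)=\sqrt N\big(tu+O(t^2)+o(1)\big).$$

Integrating in $t$ shows that $\mu_{B,t\sqrt NDu}$ has relative entropy $N(\frac12t^2u^\top Du+O(t^3)+o(1))$ with respect to $\mu_{B,0}$. The Gibbs variational principle gives
$$\tfrac12\operatorname{tr}(PC)\ge\log\mathbb E_{\mu_{B,0}}e^{x^\top Px/2}\ge N\Big(\tfrac12t^2u^\top(P-D)u-O(t^3)-o(1)\Big).$$
For small $t$, the right side is at least $N/K$. Since $\|P\|_F=O(1)$, we obtain $\|C\|_F\ge N/K$. The system is ordered. □
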